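# Limits on the accuracy of interior penalty solutions: a $C^{2,1/3}$ threshold for self-concordant barriers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurate an interior penalty can be when any self-concordant barrier may be used. The setting is a strongly convex linear-quadratic control problem with $C^2$ data and a convex control set. On the nonnegative orthant, the logarithm is optimal up to a constant, for each problem and each $L^s$ norm of the control error.

For curved control sets a threshold appears. A convex body of dimension at least two has a self-concordant barrier with $L^\infty$ error $O(\varepsilon)$ on every problem with nowhere vanishing multiplier if and only if its boundary is $C^{2,1/3}$ and positively curved. On such bodies the best $L^1$ error has order exactly $\varepsilon|\log\varepsilon|$, provided that junctions are transversal and the optimal control visits both the interior and the boundary.

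For positively curved $C^{2,\beta}$ bodies with $0<\beta<1/3$ and transversal junctions, we obtain the $L^1$ order $\varepsilon^{(1+\beta)/(2-2\beta)}$, and a planar example on which no self-concordant barrier does better. We also give a $C^\infty$ body on which no order $\varepsilon|\log\varepsilon|^p$ can be guaranteed.

**Key-words:** Optimal control, interior-point methods, self-concordance, central path, lower bounds, curvature.

## 1 Introduction

A barrier should produce penalized problems that Newton's method solves easily, and their solutions should be close to the true one. Self-concordance is the standard guarantee of the first property, and every convex body has a self-concordant barrier [12]. For the second, the classical logarithmic barrier has error $O(\varepsilon)$ at a nondegenerate, strictly complementary solution of a $C^2$ program [8]. See [15, Lemma 2.3] for symmetric cones.

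Optimal control is a demanding test of whether one barrier can do both. As time passes, the minimization of the Hamiltonian runs through a continuum of static problems, and the same barrier must serve them all.

Convergence of penalized controls is studied in [4, 16], and more recently in [5] for stochastic problems and in [3, 11] for problems with state constraints. Our starting point is the paper of Alvarez, Bolte, Bonnans and Silva [2] on linear-quadratic problems with nonnegative controls. For the logarithmic barrier, under strict complementarity and transversality hypotheses, they bound the control error by $O(\sqrt\varepsilon)$ in $L^\infty$ and by $O(\varepsilon|\log\varepsilon|)$ in $L^1$. Their evidence for sharpness is one explicitly solved problem with that one barrier.

In finite dimension, barrier smoothings of the projection onto a cone were introduced by Chua and Li [6]. The work closest to our method is that of Pfrommer et al. [13]. They bound the second derivatives of logarithmic barrier solutions of parametric quadratic programs on polytopes, and weigh smoothness against accuracy at a kink. Lower bounds valid for all self-concordant barriers are known for the iteration count in linear programming [1]. We know of no earlier determination of the best accuracy such barriers can reach on a curved set.

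Here we examine how far the estimates of [2] can be improved by changing the barrier, and how far they survive a change of the control set. On the orthant, no self-concordant barrier gains more than a constant factor on any problem (Theorem 9). Our main result concerns an arbitrary convex body of dimension at least two. Some self-concordant barrier has uniform error $O(\varepsilon)$ on all problems with nowhere vanishing multiplier exactly when the boundary is $C^{2,1/3}$ with positive curvature (Theorem 7). The same condition characterizes $O(\varepsilon)$ convergence of the usual central paths, uniformly over unit linear objectives.

On these bodies the $L^1$ order of [2] persists for transversal problems, and it is optimal as soon as the control passes between the interior and the boundary (Theorem 8). Below the threshold we find the exact worst-case exponent (Theorem 10). A single flat point of a $C^\infty$ boundary can also destroy the estimate (Theorem 11). Both examples include problems on which the classical barrier has error $O(\varepsilon)$, so the loss is caused by self-concordance.

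The necessity proof follows the dyadic scheme of Bernstein's inverse theorems [7, Ch. 7]. It ends with a Hölder version of a criterion of Fitzpatrick and Phelps [9], which recovers the smoothness of a boundary from that of the projection. That criterion needs a rank condition, and we show that linear convergence forces it. The sufficiency proof mollifies at a scale that shrinks near the boundary, as is done for regularized distances [10]. At the threshold, the scale is the $3/4$ power of the distance.

Section 2 states the problem and reduces it to a static one. Section 3 contains the finite dimensional analysis, Section 4 the main results, and Section 5 the three examples. A classical estimate is proved in the Appendix.

## 2 Problem statement and preliminary results

Let $K\subset\mathbb R^m$ be a closed convex set which contains no line and has nonempty interior $\Omega$. It is a *convex body* if it is bounded. Put $d(x):=\operatorname{dist}(x,\partial K)$ for $x\in\mathbb R^m$, and $\|h\|_S:=(h^\top Sh)^{1/2}$ for $S\succ0$. We write $a\lesssim b$ if $a\le Cb$ for small $\varepsilon$, with $C$ independent of $\varepsilon$, and $a\asymp b$ if also $b\lesssim a$. In all lower bounds on errors, the constants and the range of $\varepsilon$ are independent of the barrier.

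Consider the state equation and the cost
$$\dot y=A_ty+B_tu+\psi_t,\qquad y(0)=y^0, \tag{1}$$
$$J_0(u):=\int_0^T\left(\tfrac12u^\top R_tu+\tfrac12y^\top Q_ty+\varphi_t^\top y\right)dt+\tfrac12y(T)^\top My(T).$$
The data are of class $C^2$ in $t$, with $R_t\succ0$ and $Q_t,M\succeq0$. A *problem on $K$* is the minimization of $J_0$ over the $u\in L^2$ with values in $K$. Its solution is denoted by $u_0$.

A *barrier* is a convex function $L\in C^2(\Omega)$ that tends to $+\infty$ at $\partial K$. We extend it by $+\infty$. It is *self-concordant*, written $L\in\mathcal B(K)$, if it is $C^3$ and, for some finite $\nu$ and all $x\in\Omega$, $h\in\mathbb R^m$,
$$|D^3L(x)[h,h,h]|\le2\big(D^2L(x)[h,h]\big)^{3/2},\qquad (\nabla L(x)\cdot h)^2\le\nu\, D^2L(x)[h,h]. \tag{2}$$
In that case $H:=\nabla^2L(x)$ is positive definite, and the following hold [12, Ch. 2].

- **(S1)** $|D^3L(x)[h_1,h_2,h_3]|\le2\|h_1\|_H\|h_2\|_H\|h_3\|_H$.
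- **(S2)** $\nabla L(x)\cdot(x'-x)\le\nu$ for all $x'\in K$.
- **(S3)** $x+h\in\Omega$ whenever $\|h\|_H<1$. Hence $\|h\|_H\ge|\nabla\ell\cdot h|/\ell(x)$ for all $h$ and every affine $\ell$ that is positive on $\Omega$.

Given a barrier $L$ and $\varepsilon>0$, let $u_\varepsilon$ be the minimizer of the strongly convex, lower semicontinuous functional $J_0(u)+\varepsilon\int_0^TL(u)\,dt$. We study
$$\mathcal E_s(\varepsilon):=\inf_{L\in\mathcal B(K)}\|u_\varepsilon-u_0\|_s,\qquad s\in[1,\infty].$$
A lower bound on $\mathcal E_s$ applies even to barriers tailored to the problem and to $\varepsilon$, with $\nu$ arbitrarily large.

For $R\succ0$, let $\Pi_0(R,z)$ minimize $\frac12\|x-z\|_R^2$ over $K$, and let $\Pi_\varepsilon(R,z)$ minimize $\frac12\|x-z\|_R^2+\varepsilon L(x)$. The latter is the solution $x\in\Omega$ of
$$R(x-z)+\varepsilon\nabla L(x)=0. \tag{3}$$
We omit $R$ when $R=I$. Both maps are monotone and nonexpansive in $z$ for the inner product given by $R$, and $\Pi_0$ is locally Lipschitz in $(R,z)$.

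Let $y_\varepsilon$ be the state of $u_\varepsilon$, and let $-\dot p_\varepsilon=A_t^\top p_\varepsilon+Q_ty_\varepsilon+\varphi_t$ with $p_\varepsilon(T)=My_\varepsilon(T)$. Subgradients of convex integral functionals are computed pointwise [14]. So, as in [2], optimality is equivalent to
$$u_\varepsilon(t)=\Pi_\varepsilon(R_t,q_\varepsilon(t)),\qquad q_\varepsilon:=-R_t^{-1}B_t^\top p_\varepsilon\qquad(\varepsilon\ge0). \tag{4}$$
In particular $u_0$ is Lipschitz, $y_0$ is $C^1$, and $q_0$ is $C^2$.

We call the problem *saturated* if $q_0(t)\notin K$ for all $t$. This means that the multiplier $R_t(u_0-q_0)$ never vanishes. When $\partial K$ is smooth, it is strict complementarity with the constraint always active. For smooth $\partial K$, we call the problem *transversal* if $\dot q_0(t)$ is not tangent to $\partial K$ whenever $q_0(t)\in\partial K$. Saturated problems are transversal.

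Define the static error
$$e_\varepsilon(t):=\Pi_\varepsilon(R_t,q_0(t))-u_0(t).$$
Bounding the true error by $e_\varepsilon$ is the main idea of [2, Theorem 13]. We need a two-sided form that is uniform in the barrier.

**Lemma 1 (Reduction to the static error).** *For every barrier and every $s\in[1,\infty]$, we have $\|u_\varepsilon-u_0\|_s\asymp\|e_\varepsilon\|_s$, with constants independent of $L$, $s$ and $\varepsilon>0$.*

*Proof.* Put $w:=u_\varepsilon-u_0$ and $e:=e_\varepsilon$. Let $G$ be the Hessian, with respect to $u\in L^2$, of the terms of $J_0$ that involve $y$. It is positive semidefinite, $\|Gf\|_\infty\le\gamma\|f\|_1$ for some $\gamma$ by Gronwall's lemma, and $R_t(q_\varepsilon-q_0)=-Gw$.

Since $w-e=\Pi_\varepsilon(R_t,q_\varepsilon)-\Pi_\varepsilon(R_t,q_0)$, nonexpansiveness and monotonicity give
$$\|w-e\|_\infty\lesssim\|Gw\|_\infty,\qquad\langle Gw,w-e\rangle\le0 .$$
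The Cauchy–Schwarz inequality for $G$ yields first $\langle Gw,w\rangle\le\langle Ge,e\rangle\le\gamma\|e\|_1^2$, and then $\langle Gw,f\rangle\le\gamma\|e\|_1\|f\|_1$ for all $f\in L^2$. Hence $\|w-e\|_\infty\lesssim\min(\|w\|_1,\|e\|_1)$. Hölder's inequality finishes the proof. □

**Lemma 2 (Prescribing $q_0$).** *Every $C^\infty$ curve $q:[0,T]\to\mathbb R^m$ equals $q_0$ for some problem on $K$ with $R_t\equiv I$.*

*Proof.* Take $A=Q=0$, $\psi=0$, $B=R=M=I$, $\varphi=\dot q$ and $y^0=-q(T)-\int_0^T\Pi_0(q)\,dt$. The control $\Pi_0(q)$ has adjoint state $-q$, so it satisfies (4). □

**Remark.** By convexity and (S2), $0\le J_0(u_\varepsilon)-J_0(u_0)\le\nu T\varepsilon$ for $L\in\mathcal B(K)$. This is the usual duality gap bound. It removes the logarithm from the cost estimate of [2], and we consider only the control error from now on.

## 3 Self-concordant penalties in the finite dimensional setting

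Let $\mathcal C^2_+$ (resp. $\mathcal C^{2,\beta}_+$) be the class of convex bodies in $\mathbb R^m$, $m\ge2$, whose boundary is a $C^2$ (resp. $C^{2,\beta}$) hypersurface with positive principal curvatures. For $0<\beta\le1/3$ set
$$\theta:=\frac{1+\beta}{2-2\beta},\qquad h_\varepsilon:=\varepsilon^{1/(2-2\beta)},\qquad\text{so that}\quad h_\varepsilon^{1+\beta}=\varepsilon^\theta,\quad h_\varepsilon^{1-\beta}=\sqrt\varepsilon . \tag{5}$$
Thus $\frac12<\theta\le1$, and $\theta=1$ exactly when $\beta=1/3$.

### 3.1 Smoothness of the maps $\Pi_\varepsilon$

**Lemma 3 (Bounds independent of the barrier).** *Let $L\in\mathcal B(K)$, $\varepsilon>0$ and $P_\varepsilon(z):=D\Pi_\varepsilon(z)$.*

(i) *$P_\varepsilon$ is symmetric, $0\prec P_\varepsilon\prec I$, and $P_\varepsilon$ is Lipschitz with constant $1/(4\sqrt\varepsilon)$.*

(ii) *Let $|b|=1$, and let $a_\varepsilon(t)$ be either $b^\top P_\varepsilon(z+tb)b$ or $1-b^\top P_\varepsilon(z+tb)b$. Then $|a_\varepsilon'|\le2\varepsilon^{-1/2}a_\varepsilon^{3/2}$. Equivalently, $\sqrt{\varepsilon/a_\varepsilon}$ is $1$-Lipschitz.*

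(iii) *For a problem on a convex body, $v(t):=\Pi_\varepsilon(R_t,q_0(t))$ satisfies $\|\ddot v\|_\infty\lesssim\varepsilon^{-1/2}$, uniformly in $L$.*

*Proof.* By (3), $\Pi_\varepsilon$ is $C^2$, $P:=P_\varepsilon=(I+\varepsilon H)^{-1}$, and
$$b_3\cdot D^2\Pi_\varepsilon[b_1,b_2]=-\varepsilon D^3L[Pb_1,Pb_2,Pb_3].$$
Moreover $\varepsilon\|Pb\|_H^2=b^\top P(I-P)b$. This is at most each of $|b|^2/4$, $b^\top Pb$ and $b^\top(I-P)b$. So (S1) gives (i) and (ii).

For (iii), put $S:=R_t+\varepsilon\nabla^2L(v)$. Differentiating (3) gives $S\dot v=f$, where $f:=R_t\dot q_0+\dot R_t(q_0-v)$ is bounded. Hence $\|\dot v\|_S\lesssim1$, and so $|\dot f|\lesssim1$. A second differentiation gives
$$S\ddot v=\dot f-\dot R_t\dot v-\varepsilon D^3L[\dot v,\dot v,\cdot].$$
Multiply by $\ddot v$, and use (S1) with $\|\cdot\|_H\le\varepsilon^{-1/2}\|\cdot\|_S$. We obtain $\|\ddot v\|_S\lesssim\varepsilon^{-1/2}$. □

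### 3.2 From convergence rates to boundary regularity

**Proposition 4 (Inverse estimate).** *Let $K$ be a convex body, $m\ge2$, $U:=\mathbb R^m\setminus K$ and $0<\beta\le1/3$. Suppose that some $L\in\mathcal B(K)$ satisfies*
$$\sup_{z\in Z}|\Pi_\varepsilon(z)-\Pi_0(z)|=O(\varepsilon^\theta)\quad\text{for every compact }Z\subset U. \tag{6}$$
*If $\beta=1/3$, or if $K\in\mathcal C^2_+$, then $K\in\mathcal C^{2,\beta}_+$.*

*Proof.* (Regularity of $\Pi_0$). The estimates in this step are locally uniform in $U$. Apply Taylor's formula with step $h_\varepsilon$ to $\Pi_\varepsilon-\Pi_{\varepsilon/2}$. By (5), (6) and Lemma 3(i),
$$\|P_\varepsilon-P_{\varepsilon/2}\|\lesssim\varepsilon^\theta/h_\varepsilon+h_\varepsilon/\sqrt\varepsilon=2h_\varepsilon^\beta .$$
Summing over $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$ shows that $\Pi_0$ is $C^1$ on $U$, and that its derivative $P_0$ satisfies $\|P_\varepsilon-P_0\|\lesssim h_\varepsilon^\beta$. For nearby points $z\ne z'$, choose $\varepsilon$ with $h_\varepsilon=|z-z'|$. Then Lemma 3(i) gives $\|P_0(z)-P_0(z')\|\lesssim|z-z'|^\beta$. So $\Pi_0$ is locally $C^{1,\beta}$ on $U$, with $P_0$ symmetric and $0\preceq P_0\preceq I$.

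(Rank of $P_0$). Put $n(z):=z-\Pi_0(z)$. We claim that
$$P_0(z)\prec I,\qquad\ker P_0(z)=\mathbb R\,n(z)\qquad(z\in U). \tag{7}$$
We have $P_0n=0$, because $\Pi_0$ is constant on normal rays. If $K\in\mathcal C^2_+$, then $P_0=(I+d(z)W)^{-1}$ on $n^\perp$, where $W\succ0$ is the shape operator, and (7) follows.

Now let $\beta=1/3$ and let $K$ be arbitrary. Fix $z\in U$ and a unit vector $b$. Let $\Lambda$ be the component of $0$ in $\{t:z+tb\in U\}$. For $\varepsilon\ge0$, define $a_\varepsilon$ on $\Lambda$ by either formula of Lemma 3(ii). We show that *if $a_0$ vanishes at some $t_0\in\Lambda$, then it vanishes on $\Lambda$.*

Put $\alpha:=a_\varepsilon(t_0)$ and $\alpha':=a_{\varepsilon/2}(t_0)$. The key inequality is
$$\alpha^{1/4}-\alpha'^{1/4}\le C\varepsilon^{1/4}. \tag{8}$$
Choose $\delta>0$ with $[t_0,t_0+\delta]\subset\Lambda$, and put $r:=\sqrt{\varepsilon/\alpha}$. Inequality (8) is trivial if $\alpha\le\alpha'$ or if $r$ exceeds a fixed positive constant. So assume that $\alpha>\alpha'$ and that $h:=r^{3/2}\le\min(\delta,r/4)$.

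The functions $\sqrt{\varepsilon/a_\varepsilon}$ and $\sqrt{\varepsilon/a_{\varepsilon/2}}$ are $\sqrt2$-Lipschitz and are at least $r$ at $t_0$. They are therefore at least $r/2$ on $[t_0,t_0+h]$. On this interval $a_\varepsilon$ and $a_{\varepsilon/2}$ are thus at most $4\alpha$, and their derivatives are $O(\alpha/r)$. By (6) with $\theta=1$, the integral of their difference over the interval is $O(\varepsilon)$. Consequently
$$\alpha-\alpha'\lesssim\varepsilon/h+h\alpha/r=2\alpha^{3/4}\varepsilon^{1/4}.$$
Since $\alpha^{1/4}-\alpha'^{1/4}\le(\alpha-\alpha')/\alpha^{3/4}$, this proves (8).

Sum (8) dyadically and use $a_0(t_0)=0$. We get $a_\varepsilon(t_0)\lesssim\varepsilon$. By Lemma 3(ii), $a_\varepsilon\lesssim\varepsilon$ on a neighborhood of $t_0$ that does not depend on $\varepsilon$. Thus $a_0=0$ there. The zero set of $a_0$ is open and closed in $\Lambda$, as required.

Suppose that $P_0(z)b=b$. By the above and $P_0\preceq I$, we have $(I-P_0)b=0$ along $\Lambda$, so $n(z+tb)$ is constant. Then $\Lambda=\mathbb R$, and a whole line stays at constant distance from $K$. This is impossible because $K$ is bounded.

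Suppose that $P_0(z)b=0$. In the same way, $\Pi_0(z+tb)$ is a constant $x$ on $\Lambda$. If $\Lambda=\mathbb R$, the normal cone at $x$ contains a line, which contradicts $\Omega\ne\emptyset$. So $\Lambda$ has a finite endpoint $t_1$. The point $z+t_1b$ lies in $K$, and hence equals its projection $x$. Therefore $b\in\mathbb R\,n(z)$, and (7) is proved.

(Regularity of $\partial K$). Since $\nabla(d^2/2)=n$ on $U$, the set $\Sigma:=\{z\in U:d(z)=1\}$ is a compact $C^{2,\beta}$ hypersurface with tangent spaces $n^\perp$. By (7), $\Pi_0|_\Sigma$ is a $C^{1,\beta}$ immersion, and its image is $\partial K$.

It is also injective. If distinct $z,z'\in\Sigma$ had the same projection, then $\Pi_0$ would be constant on $[z,z']$, so $z'-z\in\ker P_0(z)$. This would force $n(z')=-n(z)$, again contradicting $\Omega\neq\emptyset$.

Thus $\partial K$ is a $C^{1,\beta}$ hypersurface, and its unit normal $x\mapsto(\Pi_0|_\Sigma)^{-1}(x)-x$ is $C^{1,\beta}$. In a local graph representation, the gradient is a smooth function of the normal. So $\partial K$ is $C^{2,\beta}$. Its shape operator is $(P_0|_{n^\perp})^{-1}-I$, which is positive definite by (7). □

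### 3.3 Construction of an accurate barrier

A *defining function* of a convex body $K$ is a concave $\rho\in C^2(\mathbb R^m)$ with $\Omega=\{\rho>0\}$. Then $\nabla\rho\ne0$ on $\partial K$, and $\rho\asymp d$ on $K$.

One exists whenever $\partial K$ is $C^2$. Place the origin in $\Omega$, and let $1-\rho$ be a regularized maximum of the squared gauge of $K$ and of $\frac12+c|x|^2$, with $c>0$ small. If $K\in\mathcal C_+^{2,\beta}$, this $\rho$ is locally $C^{2,\beta}$ and $\nabla^2\rho\prec0$.

The next lemma is a uniform version of the classical estimate of [8]. It is proved in the Appendix.

**Lemma 5 (The classical barrier).** *Let $\rho$ be a defining function of a convex body, and let $L=-\log\rho$. Uniformly for $(R,z)$ in compact sets,*
$$|\Pi_\varepsilon(R,z)-\Pi_0(R,z)|\lesssim\varepsilon/(\sqrt\varepsilon+d(z)).$$

This barrier need not be self-concordant. We smooth it just enough to obtain (2).

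**Proposition 6 (Direct estimate).** *Let $K\in\mathcal C^{2,\beta}_+$ with $0<\beta\le1/3$. There is $L\in\mathcal B(K)\cap C^\infty(\Omega)$ such that, uniformly for $(R,z)$ in compact sets,*
$$|\Pi_\varepsilon(R,z)-\Pi_0(R,z)|\lesssim\varepsilon^\theta+\frac{\varepsilon}{\sqrt\varepsilon+d(z)}. \tag{9}$$

*Proof.* (Mollification). Take $\rho$ as above, and put
$$\delta_j:=2^{-j},\qquad\eta_j:=h_{\delta_j},\qquad\tau_j:=\eta_j^\beta=\eta_j/\sqrt{\delta_j}.$$
Fix a smooth compactly supported kernel with integral $1$ and vanishing moments of orders $1$ and $2$. Let $\rho_j$ be the convolution of $\rho$ with this kernel at scale $\eta_j$. The convolution reproduces quadratic polynomials. So, on $K$,
$$|D^k(\rho_j-\rho)|\lesssim\eta_j^{2+\beta-k}=\tau_j^{3-k}\delta_j^{1-k/2}\quad(k\le2),\qquad|D^3\rho_j|\lesssim\eta_j^{\beta-1}=\delta_j^{-1/2}. \tag{10}$$

Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_j:=\chi(\rho_j/\delta_j)$ and
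$$g:=\rho_{j_0}+\sum_{j\ge j_0}\chi_j\,(\rho_{j+1}-\rho_j)\quad\text{on }\Omega.$$
The integer $j_0$ will be large. In particular, we require $|\rho_j-\rho|\le\delta_j/2$ on $K$ for $j\ge j_0$.

Near a point $x\in\Omega$, we have $\chi_j=1$ if $\delta_j>2\rho(x)$, and $\chi_j=0$ if $\delta_j<\rho(x)/3$. Let $i=i(x)$ be the least $j\ge j_0$ with $\delta_j\le2\rho(x)$. Then, near $x$,
$$g=\rho_i+\sum_{j=i}^{i+2}\chi_j\,(\rho_{j+1}-\rho_j). \tag{11}$$
In particular $g\in C^\infty(\Omega)$.

(Estimates in the local norm). Define
$$|h|_x^2:=\frac{|h|^2}{\rho(x)}+\frac{(\nabla\rho(x)\cdot h)^2}{\rho(x)^2},$$
and let $[f]_k$ be the norm of the multilinear form $D^kf(x)$ with respect to $|\cdot|_x$. Then $[f]_k\le\rho^{k/2}|D^kf|$, and $[\rho]_k\lesssim\rho$ for $k\le2$. We claim that
$$[g-\rho]_k\le C\rho\,\tau_i^{3-k}\quad(k=0,1,2),\qquad[g]_3\le C'\rho, \tag{12}$$
where $C$ and $C'$ do not depend on $x$, and $C$ does not depend on $j_0$.

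If $\rho(x)\le3\delta_{j_0}$, then $\delta_i\asymp\rho(x)$. For $i\le j\le i+3$, (10) gives $[\rho_j-\rho]_k\lesssim\rho\tau_i^{3-k}$ for $k\le2$, and $[\rho_j]_k\lesssim\rho$ for $k\le3$. The chain rule gives $[\chi_j]_k\lesssim1$ for $k\le3$. Leibniz's rule applied to (11) yields (12).

If $\rho(x)>3\delta_{j_0}$, then $i=j_0$ and $g=\rho_{j_0}$ near $x$. Now (12) follows from (10), because $\delta_{j_0}^{1-k/2}\le\rho^{1-k/2}$ for $k\le2$ and $\rho$ is bounded on $K$.

(Self-concordance). Note that $\tau_i\le\tau_{j_0}$. For large $j_0$, (12) gives $\rho/2\le g\le2\rho$. So $F:=-\log g$ is well defined and tends to $+\infty$ at $\partial K$. We have
$$DF=-Dg/g,\qquad D^2F=Dg\otimes Dg/g^2-D^2g/g.$$
Comparing with the same formulas for $-\log\rho$, we find
$$[F+\log\rho]_1\lesssim\tau_i^2,\qquad[F+\log\rho]_2\lesssim\tau_i,$$
with constants independent of $j_0$.

Since $\nabla^2\rho\prec0$ on $K$, we have $D^2(-\log\rho)[h,h]\asymp|h|_x^2$. For large $j_0$, the same is therefore true of $D^2F$. Also $[F]_1$ and $[F]_3$ are bounded on $\Omega$, by (12). So a large multiple $L$ of $F$ satisfies (2). The multiple only rescales $\varepsilon$, and it suffices to prove (9) for $F$.

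(Error estimate). By the Riesz representation, a linear form of norm $\gamma$ for $|\cdot|_x$ is given by a vector $\xi/\sqrt\rho+\omega\nabla\rho/\rho$ with $|\xi|^2+\omega^2=\gamma^2$. Apply this to $D(F+\log\rho)$, and note that $\tau_i^2=\delta_i^{\theta-1/2}\lesssim\rho^{\theta-1/2}$. With $j_0$ large and now fixed, we obtain
$$\nabla F=-(1-\omega)\frac{\nabla\rho}{\rho}+\zeta,\qquad|\omega|\le\tfrac12,\qquad|\zeta|\lesssim\rho^{\theta-1}. \tag{13}$$
In particular $|\nabla F|\gtrsim1/\rho$ near $\partial K$.

Let $x:=\Pi_\varepsilon(R,z)$. By (3), $\varepsilon|\nabla F(x)|\lesssim1$, so $\rho(x)\gtrsim\varepsilon$. As $\theta\le1$, the point $z':=z-\varepsilon R^{-1}\zeta(x)$ satisfies $|z'-z|\lesssim\varepsilon^\theta$. Equations (3) and (13) give
$$R(x-z')=\varepsilon'\,\nabla\rho(x)/\rho(x),\qquad\varepsilon':=(1-\omega(x))\varepsilon\asymp\varepsilon .$$
This is equation (3) for the barrier $-\log\rho$, the parameter $\varepsilon'$ and the point $z'$. Lemma 5 gives $|x-\Pi_0(R,z')|\lesssim\varepsilon/(\sqrt\varepsilon+d(z'))$. Since $\Pi_0$ is Lipschitz and $|z'-z|\lesssim\varepsilon^\theta\le\sqrt\varepsilon$, (9) follows. □

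## 4 Main results

For a convex body and a unit vector $c$, let $x_\varepsilon(c)$ minimize $c\cdot x+\varepsilon L(x)$. This is the usual central path.

**Theorem 7 (The threshold).** *For a convex body $K\subset\mathbb R^m$, $m\ge2$, the following are equivalent.*

(a) *$K\in\mathcal C_+^{2,1/3}$.*

(b) *There is $L\in\mathcal B(K)$ such that $\|u_\varepsilon-u_0\|_\infty=O(\varepsilon)$ for every saturated problem on $K$. The constant may depend on the problem.*

(c) *There is $L\in\mathcal B(K)$ such that*
$$\sup_{|c|=1}\operatorname{dist}\big(x_\varepsilon(c),\operatorname{argmin}_{x\in K}c\cdot x\big)=O(\varepsilon).$$

*If $K\in\mathcal C^2_+$ and $0<\beta<1/3$, the same equivalence holds with $\mathcal C_+^{2,\beta}$ in* (a) *and $O(\varepsilon^\theta)$ in* (b) *and* (c).

*Proof.* We treat all $\beta\in(0,1/3]$ together.

(a)⇒(b). In a saturated problem $d(q_0(t))$ is bounded away from zero. Apply Proposition 6 and Lemma 1.

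(a)⇒(c). Take $L$ from Proposition 6. Put $x:=x_\varepsilon(c)$ and $z:=x-c$, so that $x=\Pi_\varepsilon(z)$. By (S2), $c\cdot(x'-z)\ge1-\nu\varepsilon$ for all $x'\in K$. Hence $\operatorname{dist}(z,K)\ge1/2$ for small $\varepsilon$, and (9) gives $|x-\Pi_0(z)|\lesssim\varepsilon^\theta$.

The vector $z-\Pi_0(z)=-c+O(\varepsilon^\theta)$ is an outer normal at $\Pi_0(z)$. The Gauss map of $K$ has a Lipschitz inverse. So $\Pi_0(z)$, and hence $x$, is within $O(\varepsilon^\theta)$ of the minimizer of $c$.

For the converse implications it suffices, by Proposition 4, to verify (6).

(c)⇒(6). Let $z\notin K$ and $x:=\Pi_\varepsilon(z)$. By (3), $x=x_{\varepsilon'}(c)$, where $c=(x-z)/|x-z|$ and $\varepsilon'=\varepsilon/|x-z|\le\varepsilon/d(z)$. So some minimizer $x'$ of $c$ over $K$ satisfies $|x-x'|\lesssim(\varepsilon/d(z))^\theta$. Since $x'=\Pi_0(z+x'-x)$, we get $|x-\Pi_0(z)|\le2|x-x'|$.

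(b)⇒(6). If (6) fails, there are $z_k\to z_*\notin K$ and $\varepsilon_k\to0$ with
$$\varepsilon_k^{-\theta}\,|\Pi_{\varepsilon_k}(z_k)-\Pi_0(z_k)|\to\infty.$$
After passing to a subsequence, $|z_k-z_*|\le2^{-k^2}d(z_*)$ for $k\ge1$. Take a smooth $\chi:\mathbb R\to[0,1]$ supported in $(3/4,3/2)$, with $\chi(1)=1$. The curve
$$q(t):=z_*+\sum_{k\ge1}\chi(2^kt)(z_k-z_*),\qquad t\in[0,1],$$
is $C^\infty$, avoids $K$, and passes through every $z_k$. By Lemmas 2 and 1, it yields a saturated problem that contradicts (b). □

**Remark.** Among the unit balls of the $\ell^p$ norms in dimension at least two, only the Euclidean ball satisfies (a). For instance, every self-concordant barrier on the $\ell^4$ ball fails to have $L^\infty$ error $O(\varepsilon)$ on some saturated problem.

We now allow junctions, and turn to the $L^1$ norm.

**Theorem 8 (Error estimates in $L^1$).**

(i) *Consider a problem on any convex body. If $u_0$ takes values both in $\Omega$ and in $\partial K$, then $\mathcal E_1(\varepsilon)\gtrsim\varepsilon|\log\varepsilon|$.*

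(ii) *If $K\in\mathcal C_+^{2,\beta}$ with $0<\beta\le1/3$, there is $L\in\mathcal B(K)$ such that every transversal problem on $K$ satisfies*
$$\|u_\varepsilon-u_0\|_1\lesssim\varepsilon^\theta+\varepsilon|\log\varepsilon|.$$

*In particular, $\mathcal E_1(\varepsilon)\asymp\varepsilon|\log\varepsilon|$ for a transversal problem as in* (i) *on a body of class $\mathcal C_+^{2,1/3}$.*

*Proof.* (i) Let $L\in\mathcal B(K)$ and $v:=u_0+e_\varepsilon$. By Lemma 1 it suffices to bound $\|e_\varepsilon\|_1$ from below, and we may assume that $\|e_\varepsilon\|_1\le\varepsilon|\log\varepsilon|$. There is an open interval $\Lambda$ on which $u_0\in\Omega$, with an endpoint $t_0$ where $u_0(t_0)\in\partial K$. On $\Lambda$ we have $u_0=q_0$, so (3) gives
$$|e_\varepsilon|\asymp\varepsilon|\nabla L(v)|.$$

Fix a nondegenerate compact subinterval of $\Lambda$, and $\delta>0$ such that $d(u_0)\ge2\delta$ on it. At some time $t_*$ of this subinterval, $|e_\varepsilon(t_*)|\lesssim\varepsilon|\log\varepsilon|$. So $x_*:=v(t_*)$ satisfies $d(x_*)\ge\delta$ and $|\nabla L(x_*)|\lesssim|\log\varepsilon|$.

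Let $x\in\Omega$ with $d(x)\le\delta/2$. Let $\ell$ be the distance to the supporting hyperplane at a boundary point nearest to $x$. Then $\ell$ is affine on $K$, with $\ell(x)=d(x)$ and $\ell(x_*)\ge\delta$. Integrating the square of the inequality in (S3) along $[x_*,x]$ gives
$$(\nabla L(x)-\nabla L(x_*))\cdot(x-x_*)\ge\frac{(\ell(x_*)-\ell(x))^2}{\ell(x_*)\,\ell(x)}\ge\frac{\delta}{4d(x)}.$$
As $K$ is bounded, there are constants $c,C>0$ independent of $L$ such that
$$|\nabla L(x)|\ge c/d(x)-C|\log\varepsilon|. \tag{14}$$

Now take $t\in\Lambda$ with $\varepsilon^{1/2}\le|t-t_0|\le\varepsilon^{1/4}$. If $|e_\varepsilon(t)|\ge\sqrt\varepsilon$, then $|e_\varepsilon(t)|\ge\varepsilon/|t-t_0|$. Otherwise $d(v(t))\lesssim|t-t_0|$, because $u_0$ is Lipschitz, and (14) gives $|e_\varepsilon(t)|\gtrsim\varepsilon/|t-t_0|$. Integration over these $t$ proves (i).

(ii) By transversality, $q_0$ meets $\partial K$ at finitely many times $t_k$, and $d(q_0(t))\gtrsim|t-t_k|$ near each of them. Integrate (9) and apply Lemma 1. □

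**Remark.** The parameter $\nu$ of our barrier depends on $K$, and we have not optimized it. For the $L^1$ norm we do not characterize individual bodies. The next section shows that the exponent in (ii) is sharp for the class, and that positive curvature cannot be omitted.

## 5 Examples

### 5.1 The orthant: optimality of the logarithm

Let $K=\mathbb R^m_+$, as in [2]. Define the multiplier and the complementarity margin by
$$\mu_0:=R_t(u_0-q_0),\qquad\sigma(t):=\min_i\big(u_0^i(t)+\mu_0^i(t)\big).$$
Write $u^{\log}_\varepsilon$ for the solution obtained with the self-concordant barrier $-\sum_i\log x^i$.

**Theorem 9.** *For every problem on $\mathbb R^m_+$ and every $s\in[1,\infty]$,*
$$\mathcal E_s(\varepsilon)\asymp\|u_\varepsilon^{\log}-u_0\|_s\asymp\Big\|\frac{\varepsilon}{\sqrt\varepsilon+\sigma}\Big\|_s .$$
*If the active set of $u_0$ is not constant, then $\mathcal E_\infty(\varepsilon)\asymp\sqrt\varepsilon$ and $\mathcal E_1(\varepsilon)\gtrsim\varepsilon|\log\varepsilon|$.*

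*Proof.* Let $L\in\mathcal B(K)$. By (S2), $\partial_iL\le0$ on $\Omega$. By (S3), $\partial_i^2L(x)\ge(x^i)^{-2}$. Integrating in the $i$-th coordinate from $x^i$ to $+\infty$ gives $-\partial_iL(x)\ge1/x^i$.

Fix $t$, and put $x:=u_0+e_\varepsilon$, $\mu:=-\varepsilon\nabla L(x)$ and $e:=|e_\varepsilon(t)|$. By (3), $\mu-\mu_0=R_te_\varepsilon$. For an index $i$ attaining $\sigma$, the relation $u_0^i\mu_0^i=0$ gives
$$\varepsilon\le x^i\mu^i\lesssim\sigma e+e^2.$$
Hence $e\gtrsim\varepsilon/(\sqrt\varepsilon+\sigma)$.

For the logarithm, $x^i\mu^i=\varepsilon$ for all $i$, and
$$e^2\lesssim\sum_i(x^i-u_0^i)(\mu^i-\mu_0^i).$$
Consider a positive term with $\mu_0^i=0$. Then $x^i>u_0^i\ge\sigma$, so the term is at most $\min(\varepsilon,e\varepsilon/\sigma)$. The case $u_0^i=0$ is symmetric, up to a constant. Thus $e\lesssim\min(\sqrt\varepsilon,\varepsilon/\sigma)$, and Lemma 1 gives the first assertion.

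If $\sigma>0$ on $[0,T]$, then for each $i$ the disjoint open sets $\{u_0^i>0\}$ and $\{\mu_0^i>0\}$ cover $[0,T]$, so the active set is constant. Otherwise the Lipschitz function $\sigma$ vanishes somewhere, and the last assertion follows from the first. □

### 5.2 Hölder curvature: sharpness of the exponent $\theta$

In this example and the next, we use an elementary fact about $C^1$ real functions:
$$|f'|\ge\gamma\ \text{ on an interval of length }l\quad\Longrightarrow\quad\int|f|\ge\gamma l^2/4\ \text{ on that interval}. \tag{15}$$
We say that $u_0$ *slides* if it is nonconstant on some time interval on which $q_0\notin K$.

**Theorem 10.** *Let $0<\beta<1/3$. There is a planar body $K\in\mathcal C_+^{2,\beta}$ such that every problem on $K$ whose optimal control slides satisfies*
$$\mathcal E_1(\varepsilon)\gtrsim\varepsilon^{\theta},\qquad\theta=\frac{1+\beta}{2-2\beta}<1 .$$
*If the problem is also transversal, then $\mathcal E_1(\varepsilon)\asymp\varepsilon^\theta$. If it is also saturated, then $\mathcal E_s(\varepsilon)\asymp\varepsilon^\theta$ for all $s\in[1,\infty]$, whereas the barrier $-\log\rho$ has error $O(\varepsilon)$.*

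*Proof.* (The body). Take an even integer $N$ with $N^\beta\ge5$ and $N^{1-\beta}\ge1+4\pi$. Consider the Weierstrass function
$$r(\phi):=1+\sum_{j\ge1}N^{-j\beta}\cos(N^j\phi).$$
It is $\pi$-periodic and $\beta$-Hölder, and $|r-1|\le1/4$. On a closed interval of length $2\pi N^{-j}$, separate the $j$-th term from the later and the earlier ones. The oscillation of $r$ there is at least
$$N^{-j\beta}\Big(2-\frac2{N^\beta-1}-\frac{2\pi}{N^{1-\beta}-1}\Big)\ge N^{-j\beta}.$$
Hence
$$\operatorname{osc}r\gtrsim h^\beta\quad\text{on every interval of length }h\le1. \tag{16}$$

Put $n(\phi):=(\cos\phi,\sin\phi)$ and $X(\phi):=\int_0^\phi r\,n'$. Since $r$ is positive and $\pi$-periodic, $X$ is a closed convex curve with outer normal $n$ and curvature $1/r$. It bounds a body $K\in\mathcal C_+^{2,\beta}$.

(Roughness of $\dot u_0$). On an interval where $q_0\notin K$, we can write
$$u_0=X(\phi),\qquad R_t(q_0-X(\phi))=\lambda\,n(\phi),\qquad\lambda>0.$$
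The vectors $rR_tn'+\lambda n'$ and $n$ are independent. So $\phi$ and $\lambda$ are $C^1$ in $t$, by the implicit function theorem. Introduce the $C^1$ functions
$$k:=n'^\top R_tn'>0,\qquad f:=n'\cdot\big(\dot R_t(q_0-u_0)+R_t\dot q_0\big).$$
Differentiating and multiplying by $n'$ gives $(\lambda+k\,r(\phi))\dot\phi=f$.

Since $u_0$ slides, there is a nondegenerate compact interval $\Lambda$ on which $\dot\phi$, and hence $f$, does not vanish. On $\Lambda$,
$$\dot u_0=\frac{f\,r(\phi)}{\lambda+k\,r(\phi)}\,n'(\phi),\qquad\frac1{r(\phi)}=\frac1\lambda\Big(\frac{|f|}{|\dot u_0|}-k\Big).$$
The first identity shows that $\dot u_0$ is $\beta$-Hölder. The second gives $\operatorname{osc}r(\phi)\lesssim\operatorname{osc}\dot u_0+h$ on subintervals of length $h$. By (16), $\operatorname{osc}\dot u_0\gtrsim h^\beta$ on every such subinterval, once $h$ is small.

(The lower bound). Let $L\in\mathcal B(K)$ and $v:=u_0+e_\varepsilon$. Consider a subinterval of $\Lambda$ of length $h:=c_0h_\varepsilon$. By Lemma 3(iii) and (5), the $\beta$-Hölder seminorm of $\dot v$ on it is at most $Ch^{1-\beta}\varepsilon^{-1/2}=Cc_0^{1-\beta}$.

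Fix $c_0$ small, independently of $L$ and $\varepsilon$. Then $\dot e_\varepsilon=\dot v-\dot u_0$ has oscillation $\gtrsim h^\beta$ and bounded $\beta$-Hölder seminorm on the subinterval. So one coordinate of $\dot e_\varepsilon$ has modulus $\gtrsim h^\beta$ on a piece of length $\gtrsim h$. By (15), the subinterval contributes $\gtrsim h^{2+\beta}$ to $\|e_\varepsilon\|_1$.

There are $\gtrsim1/h$ disjoint such subintervals, so $\|e_\varepsilon\|_1\gtrsim h^{1+\beta}\asymp\varepsilon^\theta$. Lemma 1 gives the lower bound. The upper bounds follow from Theorem 8(ii), Theorem 7, and Lemmas 5 and 1. □

**Remark.** Saturated problems with a sliding control exist by Lemma 2. As $\beta\downarrow0$, the exponent $\theta$ decreases to $1/2$. On the other hand, (3) and (S2) give the familiar bound $\|\Pi_\varepsilon-\Pi_0\|_R^2\le\nu\varepsilon$, so every self-concordant barrier has error $O(\sqrt\varepsilon)$. Thus $1/2$ is the best exponent valid on all of $\mathcal C_+^2$, even in $L^1$ and without junctions.

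### 5.3 A smooth body with one flat point

**Theorem 11.** *There are a planar convex body with $C^\infty$ boundary, positively curved except at one point, and a saturated problem on it with constant data, such that for all small $\varepsilon$*
$$\mathcal E_1(\varepsilon)\ge\varepsilon\exp\big(\tfrac12\sqrt{|\log\varepsilon|}\,\big).$$
*On the same problem, the barrier $-\log\rho$ has error $O(\varepsilon)$.*

*Proof.* For $x>0$ put $\kappa(x):=e^{-1/x^2}(2+\sin e^{1/x})$. This function and all its derivatives tend to $0$ at the origin. Let $f$ be the even $C^\infty$ function with $f(0)=0$ and $f''(x)=\kappa(|x|)$. Complete a short arc of its graph around the origin to a smooth closed convex curve, positively curved away from the origin. Let $K$ be the enclosed body.

Apply Lemma 2 to $q_0(t)=(t,-1)$, with $T$ small. The resulting problem is saturated and has constant data. Its solution is $u_0=(x,f(x))$, where $x=x(t)$ solves
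$$t-x=(1+f(x))f'(x).$$
Since $0\le f'(x)\le3xe^{-1/x^2}$, we have $f'(x)^2=o(\kappa(x))$ and $\kappa(x(t))\sim\kappa(t)$ as $t\downarrow0$. Differentiating the equation therefore gives
$$a_0(t):=1-\dot x(t)=(1+o(1))\,\kappa(t).$$
Let $L\in\mathcal B(K)$, $b:=(1,0)$ and $a_\varepsilon(t):=1-b^\top P_\varepsilon(q_0(t))b$. The first coordinate of $e_\varepsilon$ has derivative $a_0-a_\varepsilon$.

Define $\xi>0$ by $\xi^{-2}+2\xi^{-1}=|\log\varepsilon|$, and put
$$k:=e^{-1/\xi^2},\qquad h:=\xi^2e^{-1/\xi},\qquad\text{so that}\quad kh^2=\xi^4\varepsilon .$$
On $[\xi,\xi+\xi^4]$ we have $e^{-1/t^2}\sim k$, and the phase $e^{1/t}$ has derivative $\sim-1/h$. This interval therefore contains $\gtrsim\xi^4/h$ full periods of $\sin e^{1/t}$, each of length $\sim2\pi h$. Each period contains an interval of length $h$ on which $a_0\ge2.4k$, and another on which $a_0\le1.6k$.

Fix a period. If $a_\varepsilon\ge2k$ throughout it, then $a_\varepsilon-a_0\ge0.4k$ on the second interval. Otherwise, at some point of the period,
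$$\sqrt{\varepsilon/a_\varepsilon}>\sqrt{\varepsilon/(2k)}=h/(\sqrt2\,\xi^2).$$
The length of the period is negligible compared with the right-hand side. By Lemma 3(ii), $a_\varepsilon\le2.1k$ throughout the period, so $a_0-a_\varepsilon\ge0.3k$ on the first interval.

In both cases, (15) shows that the period contributes $\gtrsim kh^2$ to $\|e_\varepsilon\|_1$. Hence
$$\|e_\varepsilon\|_1\gtrsim kh^2\cdot\xi^4/h=\varepsilon\,\xi^6e^{1/\xi},\qquad1/\xi=\sqrt{1+|\log\varepsilon|}-1 .$$
Lemma 1 gives the lower bound, and Lemmas 5 and 1 give the last assertion. □

## 6 Appendix: Proof of Lemma 5

Put $x:=\Pi_\varepsilon(R,z)$ and $\lambda:=\varepsilon/\rho(x)$. Equation (3) reads $z=x-\lambda R^{-1}\nabla\rho(x)$. Both $\lambda|\nabla\rho(x)|$ and $\lambda\rho(x)$ are bounded, and $|\nabla\rho|+\rho$ has a positive minimum on $K$. So $\lambda\lesssim1$.

Since $x=\Pi_0(R,x)$, we have $|x-\Pi_0(R,z)|\lesssim|x-z|\lesssim\lambda$.

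Next let $x'$ be a boundary point nearest to $x$, and put $z':=x'-\lambda R^{-1}\nabla\rho(x')$. Then $x'=\Pi_0(R,z')$ and $|z-z'|\lesssim|x-x'|\lesssim\rho(x)$. Hence also $|x-\Pi_0(R,z)|\lesssim\rho(x)$. Combining the two bounds,
$$|x-\Pi_0(R,z)|\lesssim\min(\lambda,\rho(x))=\frac{\varepsilon}{\max(\lambda,\rho(x))}.$$
Finally, $\max(\lambda,\rho(x))\ge\sqrt\varepsilon$, and $d(z)\le d(x)+|x-z|\lesssim\max(\lambda,\rho(x))$. □
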